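# Sharp Dimension Bounds for Second-Order Sufficient Conditions Using Bounded Approximations in Vector Optimization under General Inequality Constraints

Claude

*Autonomous unpublished manuscript*

We measure the set of points at which a second-order sufficient condition holds, for vector problems with finitely many variables, $q$ objectives, a pointed solid ordering cone and a cone constraint. The data are assumed Fréchet differentiable only at the tested point. With a fixed Lagrange multiplier, this set has Hausdorff dimension at most $q-1$. If the multipliers may depend on the directions and the second-order approximations are bounded, its largest possible dimension is exactly $\max_{1\le d<q}2d(q-d)/(d+1)$. This number exceeds $q-1$ if and only if $q\ge6$. It is attained with a linear objective and a quadratic constraint mapping satisfying Robinson's constraint qualification. For polyhedral constraint cones and bounded approximations, the bound remains $q-1$.

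## 1. Introduction

Sufficient optimality conditions are usually compared one point at a time, by examples where a new condition applies and older ones fail. In vector optimization, where solutions are rarely isolated, one can also ask how large the set of all points satisfying a given condition may be. With $q$ objectives, the expected dimension is $q-1$. This agrees with the structure theory of Pareto sets for generic smooth problems [12] and for strongly convex ones [7]. Sufficient conditions, however, assume neither genericity nor convexity.

Khanh and Tuan [10] obtained sufficient conditions for firm efficiency in terms of approximations [9, 1], without requiring continuity around the point. Their first-order conditions let the multipliers vary with the direction, whereas their second-order condition [10, Theorem 4.5] uses one multiplier for all directions. (The corrigendum [11] concerns necessary conditions, which we do not use.) A natural improvement is to choose the multiplier after the direction, as in the classical smooth theory [3, 4]. We determine exactly how much dimension this gains when the approximations are bounded.

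Throughout, $X=\mathbb R^n$ and $Y=\mathbb R^q$, $q\ge2$, are Euclidean spaces and $Z$ is a normed space. The cones $C\subseteq Y$ and $K\subseteq Z$ are closed and convex, and $C$ is pointed with $\operatorname{int}C\ne\emptyset$. For arbitrary mappings $f:X\to Y$ and $g:X\to Z$, consider

$$\text{(P)}\qquad \min f(x),\ \text{ s.t. } g(x)\in-K.$$

Put

$$\kappa(q,d)=\frac{2d(q-d)}{d+1},\qquad \kappa(q)=\max_{1\le d<q}\kappa(q,d).$$

Our main result, Theorem 4.3, concerns the points that pass the direction-dependent test with bounded approximations and with objective multipliers spanning a space of dimension $d\ge1$. These points form a set of dimension at most $\kappa(q,d)$. Example 4.4 attains this value for every $1\le d<q$ and every $C$, with $n=2d(q-d)+q$. In contrast, the bound is $q-1$ for a fixed multiplier (Theorem 3.1), and also for the direction-dependent test when $K$ is polyhedral (Theorem 4.1).

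Thus dependence on the directions gains no dimension for up to five objectives. For six it raises the bound from $5$ to $16/3$, and in general $\kappa(q)=2q-4\sqrt q+O(1)$. To our knowledge, both the bound and the example are new even for the classical second-order condition with $C^2$ data.

Several tools are borrowed. Theorem 3.1 is an application of Minty's parametrization of monotone sets [13]. Lemma 4.2 uses the three-point identity for Bregman distances [5]. It also pairs the volume of a convex body with that of its polar, an idea familiar from polytope approximation [2].

We write $S=g^{-1}(-K)$, and $C^*$, $K^*$ for the positive polar cones. The Hausdorff dimension is denoted by $\dim_H$. A set is *$(q-1)$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^{q-1}$. To *split* a set into *pieces* is to write it as a countable union of subsets, not necessarily measurable. For two points $x,x'$ and a mapping $h$, we put $t=\|x'-x\|$, $\Delta x=x'-x$ and $\Delta h=h(x')-h(x)$. We fix $e\in\operatorname{int}C$ and let $\pi$ be the orthogonal projection of $Y$ onto $e^\perp$.

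Section 2 defines the two tests and derives local inequalities from them. Section 3 treats a fixed multiplier, and Section 4 treats multipliers depending on the directions.

## 2. Preliminaries

**Definition 2.1** [9, 1]. *Let $h$ be Fréchet differentiable at $x$ and let $B_h(x)$ be a set of bounded bilinear mappings. The pair $(h'(x),B_h(x))$ is a second-order approximation of $h$ at $x$ if, as $x'\to x$,*

$$\Delta h\in h'(x)\Delta x+B_h(x)(\Delta x,\Delta x)+o(t^2).$$

*It is called bounded if $B_h(x)$ is norm bounded.*

For twice differentiable $h$ one may take $B_h(x)=\{\frac12h''(x)\}$. For a $C^{1,1}$ mapping between finite dimensional spaces one may take half the Clarke Hessian [10, Proposition 2.3]. Both choices are bounded.

A point $x\in S$ is a *local firm efficient solution of order 2* if, for some $\gamma>0$, one has $\operatorname{dist}(\Delta f,-C)\ge\gamma t^2$ for all $x'\in S$ near $x$.

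Let $f$ and $g$ be Fréchet differentiable at $x\in S$, and let $T(S,x)$ be the contingent cone. A unit vector $v\in T(S,x)$ is *critical* if $f'(x)v\in-C$. The set of multipliers is

$$\Lambda(x)=\{(y^*,z^*)\in C^*\times K^*\setminus\{(0,0)\}\mid y^*\circ f'(x)+z^*\circ g'(x)=0,\ \langle z^*,g(x)\rangle=0\}.$$

Every multiplier satisfies

$$\langle y^*,f'(x)v\rangle=-\langle z^*,g'(x)v\rangle\ge0,\qquad v\in T(S,x).\tag{1}$$

Given second-order approximations with $B_g(x)$ bounded, we call $(y^*,z^*)$ *positive at* $v$ if

$$\inf_{M\in B_f(x),\,N\in B_g(x)}\frac{\langle y^*,M(v,v)\rangle+\langle z^*,N(v,v)\rangle}{1+\|M\|}>0.\tag{2}$$

**Definition 2.2.** *Let $f$ and $g$ be Fréchet differentiable at $x\in S$.*

*(i) We write $x\in\mathrm{FM}$ if, for some second-order approximations with $B_g(x)$ bounded, one multiplier $(y^*,z^*)\in\Lambda(x)$ is positive at every unit $v\in T(S,x)$ with $\langle y^*,f'(x)v\rangle=0$.*

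*(ii) We write $x\in\mathrm{DM}_d$ if there are bounded second-order approximations of $f$ and $g$ and a set $\Lambda_0\subseteq\Lambda(x)$ such that the components $y^*$ of the elements of $\Lambda_0$ span a space of dimension $d$, and at each critical direction some element of $\Lambda_0$ is positive.*

*We put $\mathrm{DM}=\mathrm{DM}_0\cup\dots\cup\mathrm{DM}_q$.*

**Remark 2.3.** (i) Every point to which [10, Theorem 4.5] applies belongs to FM. For the directions in Definition 2.2 (i), that theorem requires the numerator in (2) to be positive on the pointwise closures of $B_f(x)$ and $B_g(x)$. It also requires $\langle y^*,M(v,v)\rangle>0$ for nonzero $M$ in the recession cone of $B_f(x)$. To deduce (2), take a minimizing sequence $(M_k,N_k)$. By the compactness assumed there, along a subsequence $N_k$ converges pointwise, and either $M_k$ converges, or $\|M_k\|\to\infty$ and $M_k/\|M_k\|$ converges to a nonzero limit.

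(ii) For twice differentiable data, the *classical condition* requires the following: for each $v\ne0$ with $f'(x)v\in-C$ and $g'(x)v\in T(-K,g(x))$, some multiplier satisfies

$$\langle y^*,f''(x)(v,v)\rangle+\langle z^*,g''(x)(v,v)\rangle>0.$$

This implies $x\in\mathrm{DM}$.

Let $\mathcal U$ be the countable family of the sets $B\cup(-B)$, where $B$ is the intersection of the unit sphere of $X$ with an open ball having rational center and radius. It contains the empty set.

**Lemma 2.4.** *Let $(y^*,z^*)\in\Lambda(x)$ and let $B_g(x)$ be bounded.*

*(i) If $B_f(x)$ is bounded, there is $\rho>0$ such that $\langle y^*,\Delta f\rangle\ge-\rho t^2$ for $x'\in S$ near $x$.*

*(ii) If $(y^*,z^*)$ is positive at a unit vector $v$, there are $\gamma>0$ and $U\in\mathcal U$ containing $v$ such that $\langle y^*,\Delta f\rangle\ge\gamma t^2$ for $x'\in S$ near $x$ with $\Delta x/t\in U$.*

*Proof.* Put $w=\Delta x/t$. Since $\langle z^*,\Delta g\rangle\le0$, there are $M\in B_f(x)$ and $N\in B_g(x)$ with

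$$\langle y^*,\Delta f\rangle\ge t^2\big[\langle y^*,M(w,w)\rangle+\langle z^*,N(w,w)\rangle\big]+o(t^2).$$

This gives (i). The bracket is even in $w$. Replacing $w$ by $\pm v$ changes it by at most a constant times $(1+\|M\|)\|w\mp v\|$. Hence (ii) follows from (2). □

**Lemma 2.5.** *Let $x\in\mathrm{DM}_d$. There are multipliers $(y_j^*,z_j^*)\in\Lambda(x)$ and sets $U_j\in\mathcal U$, $1\le j\le\ell$, and an integer $k\ge1$ with the following properties. The $y_j^*$ are nonzero and span a space of dimension $d$, and for $x'\in S$ with $0<t<1/k$,*

*(a) $\langle y_j^*,\Delta f\rangle\ge-kt^2$ for all $j$;*

*(b) $\langle y_j^*,\Delta f\rangle\ge t^2/k$ if $\Delta x/t\in U_j$;*

*(c) $\operatorname{dist}(\Delta f,-C)\ge t/k$ if $\Delta x/t\notin\bigcup_jU_j$.*

*In particular, $x$ is a local firm efficient solution of order 2.*

*Proof.* For each critical $v$, choose an element of $\Lambda_0$ positive at $v$ and a set $U$ as in Lemma 2.4 (ii). Its component $y^*$ is nonzero, because $v\in T(S,x)$ provides feasible points arbitrarily near $x$ with $\Delta x/t\in U$. The set of critical directions is compact, so finitely many of these sets cover it. Add elements of $\Lambda_0$, with $U_j=\emptyset$, until the span has dimension $d$. Then (a) and (b) hold for large $k$.

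If (c) failed for every $k$, the corresponding directions would accumulate at a critical direction outside the open set $\bigcup_jU_j$, which is impossible. Firmness follows from (b), (c) and the inequality $\langle y_j^*,\Delta f\rangle\le\|y_j^*\|\operatorname{dist}(\Delta f,-C)$. □

**Lemma 2.6.** *Let $E\subseteq X$ and $\gamma>0$. If $\Delta f\notin-C$ and $\|\Delta f\|\ge\gamma t$ for all distinct $x,x'\in E$, then $E$ is $(q-1)$-rectifiable.*

*Proof.* Exchanging $x$ and $x'$ gives $\Delta f\notin C\cup(-C)$. Since $e\in\operatorname{int}C$, there is $c>0$ such that $\|\pi y\|\ge c\|y\|$ for $y\notin C\cup(-C)$. So $\pi\circ f$ is injective on $E$ and has a Lipschitz inverse. □

## 3. Conditions with a fixed multiplier

**Theorem 3.1** (Upper bound for a fixed multiplier). *The set FM is $(q-1)$-rectifiable.*

*Proof.* Let $x\in\mathrm{FM}$, with multiplier $(y^*,z^*)$. We claim that, for some integer $k$,

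$$\langle y^*,\Delta f\rangle\ge t^2/k\qquad\text{for } x'\in S,\ t<1/k.\tag{3}$$

Otherwise there are feasible $x_k\to x$ violating (3), whose directions may be assumed to converge to a unit $v\in T(S,x)$. Then $\langle y^*,f'(x)v\rangle\le0$, with equality by (1). The multiplier is therefore positive at $v$, and Lemma 2.4 (ii) gives a contradiction.

If $y^*=0$, then (3) says that $x$ is isolated in $S$. There are only countably many such points. At the others, normalize $y^*=y^*(x)$ by $\langle y^*(x),e\rangle=1$. Split these points into pieces on which $k$ is constant and the diameter is less than $1/k$. Adding (3) for two points of a piece gives

$$\langle-\Delta y^*,\Delta f\rangle\ge2t^2/k.$$

Since $\Delta y^*\in e^\perp$, it follows that

$$\|\pi\Delta f-\Delta y^*\|^2\ge4\langle-\Delta y^*,\pi\Delta f\rangle\ge8t^2/k.$$

Thus $x\mapsto\pi(f(x)-y^*(x))$ has a Lipschitz inverse on each piece. □

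## 4. Conditions with multipliers depending on the directions

### 4.1. The polyhedral case

We first show that no dimension is gained when there are finitely many scalar constraints.

**Theorem 4.1** (Upper bound for the polyhedral case). *If $K=\{z\mid\langle\zeta_i,z\rangle\ge0,\ 1\le i\le p\}$ with $\zeta_i\in Z^*$, then DM is $(q-1)$-rectifiable.*

*Proof.* For $x\in\mathrm{DM}$, let $I=\{i\mid\langle\zeta_i,g(x)\rangle=0\}$ and $h=(f,(\zeta_i\circ g)_{i\in I})$. By Farkas' lemma and complementarity, the multipliers of Lemma 2.5 correspond to vectors $\lambda_j(x)\in\mathbb R^{q+|I|}$ with first component $y_j^*$ and $h'(x)^T\lambda_j(x)=0$.

Enlarge $k$ so that $\|\lambda_j(x)\|\le k$, all nonzero singular values of $h'(x)$ are at least $1/k$, and

$$\|\Delta h-h'(x)\Delta x\|\le kt^2\qquad\text{for all }x'\in X,\ t<1/k.\tag{4}$$

Split DM into pieces on which $I,\ell,U_j,k$ are constant, the diameter is less than $1/(2k)$, and each $\lambda_j$ varies by less than $1/k^2$.

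Take distinct $x,x'$ in one piece. Then $\Delta h=(\Delta f,0)$. For a unit vector $w$, apply (4) at $x$ to the points $x'$ and $x'+tw$, and at $x'$ to $x'+tw$. This gives $\|h'(x')-h'(x)\|\le6kt$.

Suppose that $\Delta x/t\in U_j$, and put $\lambda=\lambda_j(x)-\lambda_j(x')$. As $U_j=-U_j$, Lemma 2.5 (b) applies at both points. Hence $\Delta f\notin-C$ and $\langle\lambda,\Delta h\rangle\ge2t^2/k$. Write $\lambda=\lambda'+\lambda''$, with $\lambda'$ in $\ker h'(x)^T$ and $\lambda''$ orthogonal to this kernel. By (4), $|\langle\lambda',\Delta h\rangle|\le t^2/k$. Moreover,

$$\|\lambda''\|\le k\|h'(x)^T\lambda\|=k\|(h'(x')-h'(x))^T\lambda_j(x')\|\le6k^3t.$$

Therefore $\|\Delta f\|\ge t/(6k^4)$.

If $\Delta x/t$ lies in no $U_j$, Lemma 2.5 (c) gives $\Delta f\notin-C$ and $\|\Delta f\|\ge t/k$. Lemma 2.6 completes the proof. □

### 4.2. The general case

For general $K$ we use the following packing estimate. In its application, the matrix $A(x)$ describes the space spanned by the objective multipliers at $x$.

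**Lemma 4.2.** *Let $r,d\ge1$. Let $c_1,\dots,c_\ell$ span $\mathbb R^d$, and suppose that $\langle c_j,u\rangle=1$ for some $u\in\mathbb R^d$ and all $j$. Let $E\subseteq X$ and $\varphi:E\to\mathbb R^d$, and let $s:E\to\mathbb R^r$ and $A:E\to\mathbb R^{d\times r}$ be bounded. Put*

$$D_j(x',x)=\langle c_j,\Delta\varphi-A(x)\Delta s\rangle.$$

*Assume that there are $\rho,\gamma>0$ such that, for all $x,x'\in E$,*

$$\min_jD_j(x',x)\ge-\rho t^2,\tag{5}$$

$$\max_j\,[D_j(x',x)+D_j(x,x')]\ge\gamma t^2.\tag{6}$$

*Then there is $c>0$ such that, for $0<\delta\le1$, every $\delta$-separated subset of $E$ has at most $c\,\delta^{-2rd/(d+1)}$ points.*

*Proof.* Let $F\subseteq E$ be finite and $\delta$-separated. All constants below are independent of $F$ and $\delta$. Put $a_j(x)=A(x)^Tc_j$, and denote the left-hand side of (6) by $\omega(x,x')$. For distinct points of $F$,

$$\omega(x,x')=\max_j\langle\Delta a_j,\Delta s\rangle\ge\gamma\delta^2.$$

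By (5), we also have $D_j(x',x)\le\omega(x,x')+\rho t^2$.

*Step 1: a three-point estimate.* Let $x\in F$ and $x',x''\in F\setminus\{x\}$. Write $\omega'=\omega(x,x')$ and $\omega''=\omega(x,x'')$. Direct expansion gives the equality below. The first inequality uses (5), (6) and $\|x''-x'\|^2\le2\|x'-x\|^2+2\|x''-x\|^2$:

$$\begin{aligned}\langle a_j(x')-a_j(x),s(x'')-s(x)\rangle&=D_j(x'',x)+D_j(x,x')-D_j(x'',x')\\&\le(1+3\rho/\gamma)(\omega'+\omega'')\\&\le\frac{2(1+3\rho/\gamma)}{\gamma\delta^2}\,\omega'\omega''.\end{aligned}$$

Let $G_x\subseteq\mathbb R^r$ be the convex hull of the closed unit ball and the points

$$\frac{s(x'')-s(x)}{\omega(x,x'')},\qquad x''\in F\setminus\{x\}.$$

Since the $a_j$ are bounded and $\omega'\ge\gamma\delta^2$, there is a constant $L>0$ such that

$$\langle a_j(x')-a_j(x),p\rangle\le L\delta^{-2}\omega(x,x')\qquad\text{for all }p\in G_x.\tag{7}$$

*Step 2: two disjoint families.* Let $G_x^\circ=\{a\mid\langle a,p\rangle\le1,\ \forall p\in G_x\}$. Define

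$$P_x=s(x)+\frac{\delta^2}{3L}G_x,\qquad V_x=A(x)+\{H\in\mathbb R^{d\times r}\mid 3H^Tc_j\in G_x^\circ,\ \forall j\}.$$

Given $x\ne x'$ in $F$, choose $j$ with $\langle\Delta a_j,\Delta s\rangle=\omega(x,x')=:\omega$. If $p\in P_x\cap P_{x'}$, then (7) at both points gives

$$\omega=\langle\Delta a_j,p-s(x)\rangle+\langle-\Delta a_j,p-s(x')\rangle\le\tfrac23\omega,$$

which is absurd. If $B\in V_x\cap V_{x'}$, then likewise

$$\omega=\langle B^Tc_j-a_j(x),\Delta s\rangle+\langle B^Tc_j-a_j(x'),-\Delta s\rangle\le\tfrac23\omega.$$

So each family is pairwise disjoint.

The $P_x$ lie in a fixed bounded set, because $s$ is bounded and $\omega\ge\gamma\delta^2$. So do the $V_x$, because $A$ is bounded, $G_x^\circ$ lies in the unit ball and the $c_j$ span $\mathbb R^d$. Hence $\sum_x\operatorname{vol}P_x$ and $\sum_x\operatorname{vol}V_x$ are bounded by constants. The volumes are taken in dimensions $r$ and $dr$, respectively.

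*Step 3: volumes.* By John's theorem [8], there are a point $p$ and an ellipsoid $\mathcal E$ centered at the origin such that

$$p+\mathcal E\subseteq G_x^\circ\subseteq p+r\mathcal E.$$

Since $0\in G_x^\circ$, we have $G_x^\circ\subseteq2r\mathcal E$, and so $G_x\supseteq(2r)^{-1}\mathcal E^\circ$. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $r$. Thus

$$\operatorname{vol}P_x\ge c'\delta^{2r}/\operatorname{vol}\mathcal E.$$

Put $\eta=1/\max_j\|c_j\|_1$. If every row of $H_0$ lies in $\eta\mathcal E$, then $(up^T+H_0)^Tc_j\in p+\mathcal E$ for all $j$. Therefore $A(x)+\frac13(up^T+H_0)\in V_x$, and

$$\operatorname{vol}V_x\ge c''(\operatorname{vol}\mathcal E)^d.$$

The ellipsoid cancels in the product $(\operatorname{vol}P_x)^d\operatorname{vol}V_x$. By Hölder's inequality,

$$\begin{aligned}c'''|F|\,\delta^{2rd/(d+1)}&\le\sum_x(\operatorname{vol}P_x)^{\frac d{d+1}}(\operatorname{vol}V_x)^{\frac1{d+1}}\\&\le\Big(\sum_x\operatorname{vol}P_x\Big)^{\frac d{d+1}}\Big(\sum_x\operatorname{vol}V_x\Big)^{\frac1{d+1}}.\end{aligned}$$

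The right-hand side is bounded by Step 2. □

**Theorem 4.3** (Upper bound for the general case). *The set $\mathrm{DM}_0$ is $(q-1)$-rectifiable. For $1\le d\le q$, the set $\mathrm{DM}_d$ is a countable union of sets of finite $\kappa(q,d)$-dimensional Hausdorff measure. In particular,*

$$\dim_H\mathrm{DM}\le\kappa(q).$$

*Proof.* For $d=0$, Lemma 2.5 has $\ell=0$. Split $\mathrm{DM}_0$ into pieces with constant $k$ and diameter less than $1/k$, and apply (c) and Lemma 2.6.

Let $d\ge1$, $r=q-d$ and $x\in\mathrm{DM}_d$. Let $W$ be the span of the $y_j^*$ in Lemma 2.5. Choose a set $J$ of $d$ coordinates onto which $W$ projects bijectively. Write accordingly

$$Y=\mathbb R^r\times\mathbb R^d,\qquad f=(s,\varphi),\qquad W=\{(-A(x)^Tc,c)\mid c\in\mathbb R^d\}.$$

Let $c_j^0$ be the second component of $y_j^*$, and put $R(x',x)=\Delta\varphi-A(x)\Delta s$. Then

$$\langle y_j^*,\Delta f\rangle=\langle c_j^0,R(x',x)\rangle.$$

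The $c_j^0$ span $\mathbb R^d$. They also lie in an open half-space, because $\langle y_j^*,e\rangle>0$.

The combinations $\sum_i\varepsilon_ic_i^0$ with small positive coefficients fill a nonempty open set. We can therefore choose *rational* vectors

$$c_j=c_j^0+\sum_i\varepsilon_{ij}c_i^0,\qquad0<\varepsilon_{ij}<\frac1{2\ell k^2},$$

which still span $\mathbb R^d$. They lie in the same open half-space. By Lemma 2.5, for $x'\in S$ with $0<t<1/k$ we have $\langle c_j,R(x',x)\rangle\ge-2kt^2$. If moreover $\Delta x/t\in U_j$, then $\langle c_j,R(x',x)\rangle\ge t^2/(2k)$.

Split $\mathrm{DM}_d$ into pieces on which $J,\ell,U_j,c_j,k$ are constant, $A$ and $f$ are bounded, and the diameter is less than $1/k$. Fix a piece $E$. Rescale the $c_j$ by positive factors so that $\langle c_j,u\rangle=1$ for some $u$ and all $j$. Then (5) holds for some $\rho$. Since $U_j=-U_j$, there is $\gamma>0$ such that each pair of distinct points of $E$ satisfies either (6) or

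$$\|\Delta f\|\ge\gamma t.\tag{8}$$

It remains to deal with (8). We have $R(x',x)+R(x,x')=\Delta A\,\Delta s$. Applying (5) at both points gives

$$-\rho t^2\le\langle c_j,R(x',x)\rangle\le\rho t^2+\langle c_j,\Delta A\,\Delta s\rangle.$$

As the $c_j$ span $\mathbb R^d$ and $A$ is bounded, $\|\Delta f\|\le L(t^2+\|\Delta s\|)$ for a constant $L$. After a further splitting, the diameter of $E$ is at most $\gamma/(2L)$. Then (8) implies $\|\Delta s\|\ge\gamma t/(2L)$.

If $r=0$, neither (6) nor (8) is possible for distinct points, so $E$ has at most one point. If $r\ge1$, replace

$$\varphi\ \text{ by }\ \varphi+\tfrac12\lambda\|s\|^2u,\qquad A\ \text{ by }\ A+\lambda us^T.$$

This adds $\frac12\lambda\|\Delta s\|^2$ to every $D_j(x',x)$. For large $\lambda$, both (5) and (6) now hold for all pairs. By Lemma 4.2, $E$ is covered by $O(\delta^{-\kappa(q,d)})$ balls of radius $\delta$, so its $\kappa(q,d)$-dimensional measure is finite. The last assertion follows since $\kappa(q,1)=q-1$. □

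The next example shows that the exponent cannot be lowered, even for polynomial mappings and under a constraint qualification.

**Example 4.4.** *Let $1\le d<q$, and let $C$ be any pointed closed convex cone in $\mathbb R^q$ with nonempty interior. There is a problem (P) with $n=2d(q-d)+q$ such that:*

- *$f$ is linear, $Z$ is finite dimensional and $g$ is a polynomial mapping of degree two;*
- *Robinson's constraint qualification holds at every feasible point;*
- *$\dim_H\mathrm{DM}_d=\kappa(q,d)$, and the classical condition of Remark 2.3 (ii) holds on a subset of $\mathrm{DM}_d$ of this dimension.*

We build Cantor sets whose successive scales are served by $d$ multipliers in turn. Put $r=q-d$. All congruences below are modulo $d$.

*Step 1: objective values and multipliers.* For an integer $m\ge2$, set

$$\mu=rm^2,\qquad b=100\mu,\qquad\theta=b^{-(d+1)/(2d)}.$$

Let $\Omega_m$ be the set of sequences $w=(w_k)_{k\ge1}$ with $w_k\in\{0,\dots,m^2-1\}^r$. Digits and their differences have norm at most $\mu$. Define

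$$s_k(w)=\sum_{i>k}b^{-i}w_i,\qquad s=s_0,\qquad\psi_k(w)=\tfrac12b^{-k}\|w_k\|^2+\langle w_k,s_k(w)\rangle.$$

Then $\|s_k\|\le b^{-k}/50$ and $0\le\psi_k\le\mu^2b^{-k}$. For $1\le j\le d$, put

$$a_j(w)=\sum_{k\equiv j}b^{-k/d}w_k,\qquad\varphi_j(w)=\sum_{k\equiv j}b^{-k/d}\psi_k(w),$$

$$D_j(w',w)=\varphi_j(w')-\varphi_j(w)-\langle a_j(w),s(w')-s(w)\rangle.\tag{9}$$

Thus $D_j(w',w)=\sum_{k\equiv j}b^{-k/d}T_k$, where

$$T_k=\psi_k(w')-\psi_k(w)-\langle w_k,s(w')-s(w)\rangle.$$

Suppose that $w$ and $w'$ first differ at the index $l$. Put $\tau=\|w_l'-w_l\|\in[1,\mu]$. Then $\|s(w')-s(w)\|\le2\tau b^{-l}$, and direct computation gives

$$T_k=0\quad(k<l),\qquad T_l=\tfrac12b^{-l}\tau^2+\langle w_l'-w_l,s_l(w')\rangle,\qquad|T_k|\le3\mu\tau b^{-l}\quad(k\ge l).$$

Note that $b^{-l}b^{-l/d}=\theta^{2l}$. If $l\equiv j$, we obtain

$$D_j(w',w)\ge\tau\theta^{2l}\Big(\frac\tau2-\frac1{50}-\frac{3\mu}{b-1}\Big)\ge\tfrac14\theta^{2l}.\tag{10}$$

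For every $j$, with $L_m=3\mu^2/(1-b^{-1/d})$,

$$|D_j(w',w)|\le L_m\theta^{2l}.\tag{11}$$

*Step 2: decision variables.* Let $H=H_1\oplus\dots\oplus H_d$ be an orthogonal sum of $d$ copies of $\mathbb R^{2r}$. Fix a bijection

$$p:\{0,\dots,m^2-1\}^r\to\{0,\dots,m-1\}^{2r}.$$

Let $\xi(w)\in H$ have $j$-th component $\sum_{k\equiv j}\theta^kp(w_k)$. Since $\theta\le b^{-1/2}$, we have $\sqrt{2\mu}\,\theta/(1-\theta)\le1/6$. Hence $\|\xi(w)\|\le1/6$ and, with $l$ as above,

$$\Delta\xi:=\xi(w')-\xi(w)=\theta^l(\eta+\eta'),\qquad1\le\|\eta\|\le\sqrt{2\mu},\quad\|\eta'\|\le\tfrac16,\tag{12}$$

where $\eta\in H_i$ for the index $i\equiv l$.

For a unit vector $v\in H$, let $j(v)$ be an index at which the component of $v$ has the largest norm. Put

$$Q_{m,v}(\xi)=\frac{\langle v,\xi\rangle^2}{32\mu}-(4L_m+1)\|\xi-\langle v,\xi\rangle v\|^2.$$

We claim that

$$Q_{m,v}(v)>0,\qquad D_{j(v)}(w',w)\ge Q_{m,v}(\xi(w')-\xi(w)).\tag{13}$$

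The first inequality is clear. For the second, (12) shows that the positive term of $Q_{m,v}(\Delta\xi)$ is at most $\theta^{2l}/4$. If $l\equiv j(v)$, apply (10). Otherwise, the component of $v$ in the block containing $\eta$ has norm at most $1/\sqrt2$. Therefore

$$\|\Delta\xi-\langle v,\Delta\xi\rangle v\|\ge\theta^l\big(1/\sqrt2-1/6\big)\ge\theta^l/2.$$

So $Q_{m,v}(\Delta\xi)\le-L_m\theta^{2l}$, and (11) applies.

Give $\Omega_m$ the uniform product measure. By (12), a set of diameter less than $\theta^l/2$ has its preimage under $\xi$ inside one cylinder of length $l$. This cylinder has measure $m^{-2rl}$. The mass distribution principle [6, Chapter 4] yields

$$\dim_H\xi(\Omega_m)\ge\frac{\log m^{2r}}{\log(1/\theta)}=\kappa(q,d)\,\frac{\log m^2}{\log(100rm^2)}.\tag{14}$$

*Step 3: joining the sets.* Let $o_m=2^{-m}(1,0,\dots,0)\in\mathbb R^r$ and $\beta_m=4^{-m}/100$. On $\Omega_m$, keep $\xi$ and replace $s,a_j,\varphi_j,Q_{m,v}$ simultaneously by

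$$o_m+\varepsilon s,\qquad o_m+\varepsilon a_j,\qquad\tfrac12\|o_m\|^2+\varepsilon\langle o_m,s\rangle+\varepsilon^2\varphi_j,\qquad\varepsilon^2Q_{m,v}.$$

This multiplies $D_j$ by $\varepsilon^2$, so (13) is preserved. Choose $\varepsilon=\varepsilon_m>0$ so small that the new objects satisfy

$$\|s-o_m\|\le\beta_m,\quad\|a_j-o_m\|\le\beta_m,\quad\big|\varphi_j-\tfrac12\|o_m\|^2\big|\le\beta_m,\quad|Q_{m,v}(\xi)|\le\beta_m\|\xi\|^2.$$

Let $\Omega$ be the disjoint union of the $\Omega_m$, and define $D_j$ on $\Omega\times\Omega$ by (9). Take $w\in\Omega_m$ and $w'\in\Omega_{m'}$ with $m\ne m'$, and put $\beta=\max(\beta_m,\beta_{m'})$. Then

$$D_j(w',w)\ge\tfrac12\|o_m-o_{m'}\|^2-4\beta\ge8\beta\ge Q_{m,v}(\xi(w')-\xi(w)).$$

Hence (13) holds for all $w\in\Omega_m$ and all $w'\in\Omega$.

*Step 4: the problem.* Let $X=H\times\mathbb R^q$, with points $x=(\xi,u)$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Put

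$$u(w)=(s(w),\varphi_1(w),\dots,\varphi_d(w)),\qquad x(w)=(\xi(w),u(w)),\qquad\nu_j(w)=(-a_j(w),e_j).$$

The vectors $\nu_j(w)$ form a bounded subset of the hyperplane $\langle\cdot,u_0\rangle=1$, where $u_0=(0,e_1+\dots+e_d)$. Since $C$ is pointed, we can pick $y_0^*\in\operatorname{int}C^*$. Let $G$ be a linear automorphism of $\mathbb R^q$ that sends $u_0/d$ to $y_0^*$ and maps $u_0^\perp$ onto $(y_0^*)^\perp$ with sufficiently small norm. Then $G\nu_j(w)\in\operatorname{int}C^*$ for all $j$ and $w$. Define

$$f(\xi,u)=(G^T)^{-1}u.$$

Let $\mathcal P$ be the space of real polynomials on $X$ of degree at most two. For $w\in\Omega_m$ and a unit vector $v\in H$, put

$$h_{w,v}(\xi,u)=Q_{m,v}(\xi-\xi(w))-\langle\nu_{j(v)}(w),u-u(w)\rangle.$$

These polynomials form a bounded set $\mathcal H\subseteq\mathcal P$. Let $Z=\mathcal P^*$, let $g(x)$ be evaluation at $x$, and set

$$K=\{z\in Z\mid\langle h,z\rangle\ge0,\ \forall h\in\mathcal H\}.$$

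Then $g$ has degree two, and $g(x)\in-K$ means that $h(x)\le0$ for all $h\in\mathcal H$. By (13), every $x(w)$ is feasible.

For feasible $x$ and $h\in\mathcal H$,

$$\langle h,g(x)+g'(x)(0,u_0)\rangle=h(x)-1\le-1.$$

Since $\mathcal H$ is bounded, $g(x)+g'(x)(0,u_0)\in-\operatorname{int}K$. This is Robinson's constraint qualification.

Fix $w\in\Omega_m$. For each unit vector $v\in H$, consider

$$(y^*,z^*)=(G\nu_{j(v)}(w),\,h_{w,v})\in C^*\times K^*.$$

We have $\langle z^*,g(x(w))\rangle=0$, and the Lagrangian $\langle y^*,f\rangle+\langle z^*,g\rangle$ equals $Q_{m,v}(\xi-\xi(w))$ plus a constant. So these pairs belong to $\Lambda(x(w))$. Their first components span a space of dimension $d$.

Now let $(\dot\xi,\dot u)$ be a unit vector whose images under $f'$ and $g'(x(w))$ lie in $-C$ and $T(-K,g(x(w)))$, respectively. As in (1), $\langle y^*,f'(\dot\xi,\dot u)\rangle\ge0$. Since $y^*\in\operatorname{int}C^*$, this forces $\dot u=0$. For the multiplier with $v=\dot\xi$, the second derivative of the Lagrangian in this direction is $2Q_{m,v}(v)>0$. Thus the classical condition holds at $x(w)$, and $x(w)\in\mathrm{DM}_d$.

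Finally, $x(\Omega)$ projects onto $\bigcup_m\xi(\Omega_m)$. Letting $m\to\infty$ in (14) gives $\dim_Hx(\Omega)\ge\kappa(q,d)$. Theorem 4.3 gives equality, both for $x(\Omega)$ and for $\mathrm{DM}_d$. □

**Corollary 4.5.** *(i) For fixed $q$ and $C$, the maximum of $\dim_H\mathrm{DM}$ over all problems (P), with $n$ arbitrary, is $\kappa(q)$. It equals $q-1$ for $q\le5$, exceeds $q-1$ for $q\ge6$, and is $2q-4\sqrt q+O(1)$.*

*(ii) Let $d\ge2$ and $d(d+1)\le q$. In Example 4.4, the classical condition holds on a set of dimension $\kappa(q,d)>q-1$ that is disjoint from $\mathrm{FM}\cup\mathrm{DM}_0\cup\dots\cup\mathrm{DM}_{d-1}$.*

*Proof.* Theorem 4.3 and Example 4.4 give the maximum. The other statements in (i) follow from

$$\kappa(q,d)=2\Big(q+1-d-\frac{q+1}{d+1}\Big),\qquad\kappa(q,d)-\kappa(q,d-1)=2\Big(\frac{q+1}{d(d+1)}-1\Big).$$

Under the assumptions of (ii), $q-1=\kappa(q,1)<\dots<\kappa(q,d)$. By Theorems 3.1 and 4.3, the union in (ii) has smaller dimension than $x(\Omega)$. Removing it from $x(\Omega)$ therefore leaves the dimension unchanged. □

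At the points in (ii), no choice of approximations makes [10, Theorem 4.5] applicable. Moreover, the direction-dependent test needs at least $d$ linearly independent objective multipliers there.

**Remark 4.6.** The proof of Theorem 4.3 uses only the conclusions of Lemma 2.5 about $f$, $S$ and the vectors $y_j^*\in C^*$. The bound therefore holds for every sufficient condition that implies those conclusions, whichever generalized derivative it uses. We make no claim for direction-dependent multipliers with unbounded $B_f(x)$, for the nondifferentiable condition [10, Theorem 4.9], or for conditions containing a curvature term of $K$.
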